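# Two Bins for Privacy, log\* n Bins for Central Accuracy: Optimal Unbiased Quantization under Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

Unbiased quantizers with finitely many bins are attractive for differential privacy because their outputs can be securely summed without truncation. Their pure privacy, however, is usually certified one message at a time, which forces mean squared error $\Omega(n/\epsilon^2)$ on a sum of $n$ inputs. We determine what a quantizer with $m$ bins can achieve when pure $\epsilon$-privacy is required of the sum. For large $n$, privacy costs exactly two bins: an $m$-bin private quantizer can match any non-private quantizer with $m-2$ bins, and no smaller worst-case variance is possible when $e^\epsilon\le 2(m-3)$. For finite $n$ and $(\log_2 n)/n\le\epsilon\le1$, the optimal error is

$$\Theta\Big(\frac n{m^2}+\frac{\log^{(\Theta(m))}n}{\epsilon^2}\Big),$$

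where $\log^{(k)}$ is the $k$-fold iterated logarithm. Hence $\Theta(\epsilon\sqrt n+\log^*n)$ bins are necessary and sufficient for the accuracy of a trusted curator. As $\epsilon\to0$, slightly more bins attain the constant of the Laplace mechanism. Non-uniform bins are essential: equally spaced bins can require $m=\Omega(\sqrt n\log n)$ where $O(\log^*n)$ suffice.

## 1 Introduction

Differential privacy (DP) is commonly achieved by adding unbounded noise. Federated systems instead need messages from a finite set, so that they can be added by secure aggregation [Bonawitz et al., 2017]. They also need the messages to be unbiased, since bias does not average out across users.

Several mechanisms meet both needs: 1) the *Poisson Binomial Mechanism* (PBM) [Chen et al., 2022]; 2) the *Minimum Variance Unbiased* mechanism (MVU) [Chaudhuri et al., 2022]; 3) the *Randomized Quantization Mechanism* (RQM) [Youn et al., 2023]; and 4) OPTM [Cai et al., 2024]. The last is our starting point. Cai et al. fix the number $m$ of bins, require pure DP, and treat the bin positions as design variables that may be unevenly spaced and may lie outside the input range.

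Although secure aggregation motivates this line of work, its pure-DP guarantees concern a single message. For $\epsilon\le1$, each such message has variance $\Omega(1/\epsilon^2)$, which two bins already attain. More bins and better positions therefore gain only a constant factor.

We keep the design space of Cai et al. and require pure DP of what the server actually sees, the sum. The number and positions of the bins then decide the order of the error. Our contributions are the following.

1. We show that privacy costs exactly two bins when there are many users (Theorem 1).
2. We construct the *ladder quantizer*. Every four additional bins apply one more logarithm to its privacy error (Theorem 2).
3. We prove that this iterated logarithm is unavoidable for arbitrary bins and probabilities (Theorem 3). This determines the number of bins needed for central accuracy (Corollary 1).
4. We find the leading constant of the optimal error on both sides of this threshold (Theorem 4).

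All proofs are in Appendix A.

## 2 Related Works

**Private quantization.** MVU and OPTM optimize a locally private quantizer numerically. Baek et al. [2025] certify such designs by duality, and arXiv:2612.46025 finds the exact local optimum at high privacy. All of these are subject to the $\Omega(n/\epsilon^2)$ barrier. PBM benefits from aggregation in Rényi DP of finite order. Youn et al. study the same effect for RQM numerically.

**Pure privacy of sums.** Discrete Laplace noise can be split into Pólya shares [Goryczka and Xiong, 2017; Balle et al., 2020]. These shares are unbounded, and after modular reduction a user can emit any of more than $n$ residues. Cheu and Yan [2021] and Ghazi et al. [2024] obtain pure DP with absolute error $O(1/\epsilon)$ from secure intermediaries, but do not study the number of quantization bins. Shuffling one message per user does not amplify pure DP [Balcer and Cheu, 2020].

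The closest work is that of Ghazi et al. [2020]. Their protocol for summing bits can be read as a quantizer with $O(\log n/\epsilon)$ equally spaced bins and absolute error $\tilde O(\epsilon^{-3/2})$. We borrow three of their ideas: occasionally replacing the input by noise, passing to users with a common input, and comparing moment generating functions. Input-independent components also appear as the privacy blanket of Balle et al. [2019]. To our knowledge, the ladder, the two-bin theorem and the iterated-logarithm lower bound are new.

## 3 Problem Formulation

An *$m$-bin quantizer* is a randomized map $\mathcal M:[-1,1]\to\{B_1<\dots<B_m\}$ with $\mathbb E\,\mathcal M(x)=x$ for every $x$. Unused bins are allowed. Each of $n$ users applies $\mathcal M$ independently, and the server observes $S=\sum_i\mathcal M(x_i)$. The worst-case mean squared error of $S$ as an estimate of $\sum_ix_i$ is

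$$V(\mathcal M)=n\sup_x\operatorname{Var}\mathcal M(x).$$

*Stochastic rounding* means unbiased rounding to one of the two adjacent bins.

Let $\ell(y)=\max\{1,\lceil\log_2y\rceil\}$, and let $\ell_k$ be its $k$-fold iterate, with $\ell_0(y)=y$. Let $\log^*n$ be the least $k$ with $\ell_k(n)=1$. The letters $c,C$ denote positive absolute constants.

### 3.1 Background: differential privacy of the sum

**Definition 1.** $\mathcal M$ is *$(n,\epsilon)$-private* if, for every $s$, changing one input changes $\Pr\{S=s\}$ by a factor of at most $e^\epsilon$. We write $V(n,m,\epsilon)$ for the infimum of $V(\mathcal M)$ over $(n,\epsilon)$-private $m$-bin quantizers.

The case $n=1$ is local privacy, the constraint used by Cai et al. By post-processing, an $(n,\epsilon)$-private quantizer remains private when more users take part. There are two natural benchmarks. Without privacy, the optimal error is $n/(m-1)^2$. Without quantization, a trusted curator adding Laplace noise has error $8/\epsilon^2$ [Dwork et al., 2006].

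### 3.2 Proposed quantization mechanism

Bounded additive noise cannot give pure DP, because the support of the sum moves with the input. Our mechanism therefore sometimes discards the input and reports a rung of a rapidly growing ladder.

Let $n\ge4$. The parameters are:

- integers $w\ge1$, $L>w$ and $k\ge1$;
- a rate $\lambda\in(0,1/128]$;
- a factor $\beta\in(0,1]$, which equals $1$ unless $w=1$;
- an integer random variable $Z$ with finite support.

Put $M_j=\ell_{k-j}(n)$ for $1\le j\le k$, so that $M_k=n$ and $M_{j+1}\le2^{M_j}$. The rungs and their rates are

$$L_1=L,\quad L_{j+1}=(M_j+1)L_j,\qquad \lambda_1=\lambda,\quad\lambda_{j+1}=\frac{\lambda_j}{2(M_j+1)^2}.$$

Let $\eta=(1+2\sum_j\lambda_j)/n$, so that $\eta\le2/n$.

**Algorithm 1 (ladder quantizer).** On input $x$:

1. Round $\xi=w(1+\beta x)/2$ stochastically to $R\in\{0,\dots,w\}$.
2. Independently choose a *state*: "zero" with probability $1/n$, each of "$+j$" and "$-j$" with probability $\lambda_j/n$, and "keep" with probability $1-\eta$.
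3. Let $Y'$ be $0$, $\pm L_j$ or $R$, respectively. Let $Y=Y'+Z$, with $Z$ independent.
4. Output $\displaystyle\mathcal M(x)=\frac1\beta\Big(\frac{2(Y-\mathbb EZ)}{(1-\eta)w}-1\Big)$.

Since $\mathbb EY'=(1-\eta)\xi$, the output is exactly unbiased. We also have $\sum_j\lambda_jL_j^2\le2\lambda L^2$ and $\mathbb E(Y'-\xi)^2\le\frac14+\eta w^2+\frac2n\sum_j\lambda_jL_j^2$. Therefore

$$V(\mathcal M)\le\frac{n+8w^2+16\lambda L^2+4n\operatorname{Var}Z}{(1-\eta)^2\beta^2w^2}.\tag{1}$$

### 3.3 Special cases

The two obvious ways of placing bins, in generic position or at equal spacing, are both far from optimal.

**Proposition 1.** *Let $\mathcal M$ be $(n,\epsilon)$-private, and let $v=V(\mathcal M)/n$.*

*(a) If $B_2-B_1,\dots,B_m-B_1$ are linearly independent over $\mathbb Q$, then $\mathcal M$ is locally $\epsilon$-private.*

*(b) If the bins are equally spaced and $v<1/4$, then $\displaystyle m\ge\frac{\ln(2/(\epsilon v))}{2\epsilon\sqrt v}$.*

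Part (b) covers PBM and RQM. For error $O(1/\epsilon^2)$ with $\epsilon\ge C/\sqrt n$, it forces $m=\Omega(\sqrt n\log n)$.

## 4 Optimal Mechanism

### 4.1 Privacy costs two bins

**Theorem 1.** *Let $m\ge4$ and $\epsilon>0$.*

*(a) Let $\mathcal Q$ be any quantizer with $m-2$ bins, not necessarily private, and let $\delta>0$. There is an $m$-bin quantizer $\mathcal M$ that is $(n,\epsilon)$-private for all large $n$ and satisfies*

$$\mathbb E|\mathcal M(x)-x|^p\le\mathbb E|\mathcal Q(x)-x|^p+\delta\qquad\text{for all }x\in[-1,1],\ p\in\{1,2\}.$$

*(b) If $e^\epsilon\le2(m-3)$, then $V(n,m,\epsilon)\ge n/(m-3)^2$ for every $n$. Consequently,*

$$\lim_{n\to\infty}\frac{V(n,m,\epsilon)}n=\frac1{(m-3)^2}.$$

The limit does not depend on $\epsilon$. Part (a) holds pointwise in $x$, so it also covers the mean absolute error studied by Cai et al., under every input distribution.

### 4.2 Upper bound for every number of users

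The next lemma is our main tool. It reduces pure privacy, at every output and for all inputs of the other users, to one inequality that bounded noise can satisfy.

**Lemma 1.** *Let $G$ be the probability mass function (PMF) of a sum of $n$ independent copies of $Z$. Suppose that $A\ge1$ and $\theta\ge0$ satisfy*

$$G(z-a)\le A\,G(z-b)+\theta\,[G(z-L)+G(z+L)]\tag{2}$$

*for all $z\in\mathbb Z$ and $a,b\in\{0,\dots,w\}$. If $\rho=16\theta M_1/\lambda<1$, then Algorithm 1 is $\big(n,\beta\ln\frac A{1-\rho}\big)$-private.*

The idea resembles carrying in a positional number system. A sum explained by many users on one rung is exponentially better explained by one user on the next rung. At most $n$ users are on the top rung. So, given the sum, we expect $O(\log n)$ users on the rung below, $O(\log\log n)$ on the next, and so on. Only $M_1=\ell_{k-1}(n)$ remains in the privacy bound.

To verify (2), we use the following inequality.

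**Lemma 2.** *Let $g$ be the PMF of $\mathrm{Bin}(n,q)$, with $q\le1/2$ and $\mu=nq$. Let $d,D$ be integers with $40\le D\le\mu/8$ and $0\le d\le D/2$, and let $0\le t\le1/10$. Then for all $z\in\mathbb Z$ and either choice of sign,*

$$g(z\pm d)\le e^{3dD/\mu}\Big[\Big(1-\frac dD\Big)e^{td}g(z)+\frac dDe^{-t(D-d)}g(z\pm D)\Big].$$

**Theorem 2.** *For all $n,k\ge1$, $m\ge4k+3$ and $0<\epsilon\le1$,*

$$V(n,m,\epsilon)\le\frac n{(m-4k-2)^2}+C\,\frac{\ell_k(n)}{\epsilon^2}.$$

**Example 1.** Let $\epsilon=\Theta(n^{-1/2})$. Every locally private quantizer has error $\Omega(n^2)$. By Theorem 2, seven bins give error $O(n\log n)$, eleven give $O(n\log\log n)$, and $4\log^*n+3$ give the central rate $O(n)$.

### 4.3 Matching lower bound

**Theorem 3.** *For all $n\ge1$, $m\ge2$ and $0<\epsilon\le1$,*

$$V(n,m,\epsilon)\ge\max\Big\{\frac n{(m-1)^2},\ \frac{\ell_{m+1}(\epsilon n)}{13\,\epsilon^2}\Big\}.$$

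The proof shows that every accurate private quantizer contains a ladder. Privacy forces the sum to have at least an exponential tail. Small bins alone produce too light a tail, and very large bins must be rare. Hence bins are needed at every intermediate scale.

**Corollary 1.** *For all $n\ge2$, $m\ge2$ and $(\log_2n)/n\le\epsilon\le1$,*

$$c\Big(\frac n{m^2}+\frac{\ell_{m+2}(n)}{\epsilon^2}\Big)\le V(n,m,\epsilon)\le C\Big(\frac n{m^2}+\frac{\ell_{\lfloor m/8\rfloor}(n)}{\epsilon^2}\Big).$$

*For every sufficiently large constant $K$, the least $m$ with $V(n,m,\epsilon)\le K/\epsilon^2$ is $\Theta(\epsilon\sqrt n+\log^*n)$.*

### 4.4 Leading constants

**Theorem 4.** *Let $n\to\infty$, with $\epsilon\le1$.*

*(a) If $m/\log^*n\to\infty$ and $m=o(\epsilon\sqrt n)$, then $V(n,m,\epsilon)=(1+o(1))\,n/m^2$.*

*(b) If $\epsilon\to0$, $\epsilon n\to\infty$ and $m/(\epsilon\sqrt n+\log^*n)\to\infty$, then $V(n,m,\epsilon)=(8+o(1))/\epsilon^2$.*

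In case (a), privacy is free to first order. In case (b), quantization and the absence of a curator are both free.

## 5 Discussion

**Extension to high-dimensional quantization.** Kashin's representation [Lyubarskii and Vershynin, 2010], which PBM also uses, provides a $d\times2d$ matrix $U$ with $UU^\top=I$ such that every $\mathbf x$ in the unit Euclidean ball equals $U\mathbf a$ for some $\|\mathbf a\|_\infty\le C/\sqrt d$. Quantize each rescaled coordinate of $\mathbf a$ with budget $\epsilon/(2d)$. By composition and Theorem 2, the vector sum is unbiased and $\epsilon$-DP, with mean squared error

$$O\big(n/m^2+d^2\,\ell_{\lfloor m/8\rfloor}(n)/\epsilon^2\big).$$

When $d\ge\epsilon\sqrt n$, only $O(\log^*n)$ bins per coordinate are needed for error $O(d^2/\epsilon^2)$. This is the optimal central rate for $\epsilon n\ge d$ [Hardt and Talwar, 2010; Bassily et al., 2014].

**Bins and communication.** As in Cai et al., $m$ measures the size of a user's update before any cryptographic masking. It is not the length of the masked message, since any sum without wrap-around needs at least $\log_2n$ bits. In Theorem 2 with $k\le\log^*n$, we have $|Y|=O(\sqrt n\log^2n)$. A modulus of $(3/2+o(1))\log_2n$ bits therefore never wraps.

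**Extension to dropouts and collusion.** If the quantizer is designed for $n$ honest users, the guarantee holds whenever at least $n$ honest users contribute, even if the server knows all other messages. The messages of honest users must remain hidden by the aggregator.

## 6 Conclusion

We determined the trade-off between bins, error and pure privacy for unbiased quantizers under aggregation. The results are theoretical, and the numerical constants in Theorem 2 are large.

Three questions remain. (i) The exact depth of the iterated logarithm lies between about $m/4$ and $m$. (ii) Our lower bound assumes that all users share one quantizer, and public randomness might avoid it. (iii) Designing near-optimal ladders for practical values of $n$ is a natural task for numerical optimization.

## A Proofs

Unbiasedness forces $B_1\le-1$ and $B_m\ge1$. Write $p_x(B)=\Pr\{\mathcal M(x)=B\}$. Suppose that $S=nB$ can occur only when every user outputs $B$. Comparing the datasets $(x,\dots,x)$ and $(x',x,\dots,x)$ then gives

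$$p_x(B)\le e^\epsilon p_{x'}(B).\tag{3}$$

In particular, (3) always holds for $B_1$ and $B_m$.

### Proof of Proposition 1

(a) The sum determines how many users output each bin, so (3) holds for every bin.

(b) Let $X=\mathcal M(-1)+1$ and $R=B_m-B_1$. Then $\mathbb EX=0$ and $X\le R$. Changing one input changes $\mathbb Ee^{\epsilon S}$ by a factor of at most $e^\epsilon$. By independence and Jensen's inequality,

$$1+\epsilon\le\mathbb Ee^{\epsilon\mathcal M(1)}\le e^\epsilon\,\mathbb Ee^{\epsilon\mathcal M(-1)}=\mathbb Ee^{\epsilon X}\le1+\tfrac12\epsilon^2ve^{\epsilon R}.$$

Hence $\epsilon R\ge\ln(2/(\epsilon v))$. Some input is at distance at least $\frac12\min\{1,R/(m-1)\}$ from every bin. Since $v<1/4$, this gives $R/(m-1)\le2\sqrt v$. ∎

### Proof of Theorem 1

**(a) Construction.** On given bins, stochastic rounding minimizes every convex loss at every input. So we may assume that $\mathcal Q$ is stochastic rounding. Its first two absolute error moments are jointly continuous in the input and the bins.

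We perturb the bins slightly so that their convex hull contains $[-1,1]$ in its interior, and so that their consecutive gaps are proportional to distinct primes. The prime number theorem allows this. In suitable affine coordinates, the bins form a set $\mathcal A\subset\{0,\dots,w\}$ whose consecutive gaps are these primes.

By the Chinese remainder theorem, there is a residue class of integers $L$ such that $a-b$ divides $L-b$ for all adjacent $a,b\in\mathcal A$. For a large parameter $H$, add two bins $L_\pm=\pm H+O(1)$ from this class.

Let $\pi=H^{-3}$. For $r\in\mathcal A$, let $P_r$ put mass $\pi$ on each of the $m$ bins, and additional mass $1-m\pi$ on $r$. The quantizer rounds $(x-\pi\sum_iB_i)/(1-m\pi)$ stochastically to an inner bin $R$, and outputs a sample from $P_R$. It is unbiased. Since $\pi H^2\to0$, its two error moments converge uniformly to those of stochastic rounding as $H\to\infty$.

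**Privacy.** Let user 1 change its input, and condition on $R_2,\dots,R_n$. Some value $r$ is shared by $K-1\ge(n-1)/m$ of these users. By post-processing, we may ignore the others.

Fix $s$, and let $u(y)$ be the probability that these $K-1$ outputs sum to $s-y$. Put $F(a)=\sum_yP_a(y)u(y)$. It suffices to show that $\max F\le e^\epsilon\min F$ on $\mathcal A$.

Write $p_y=P_r(y)$. Let $N=(N_y)$ be the histogram of $K$ independent samples from $P_r$, and let $S$ be their sum. Then

$$\Pr\{S=s\}=F(r),\qquad\mathbb E[N_y/p_y;\,S=s]=Ku(y).$$

Take adjacent $a,b\in\mathcal A$. Let $L=L_+$ if $a>b$, and $L=L_-$ otherwise. The integer $M=(L-b)/(a-b)$ is $\Theta(H)$ and satisfies $Ma=(M-1)b+L$. Let $t=\epsilon/(2m)$, and call $N$ *heavy* if $(N_a-M)/p_a\ge e^t(N_b+M)/p_b$.

If $N$ is not heavy, then

$$N_a/p_a\le e^tN_b/p_b+(1+e^t)M/\pi.$$

If $N$ is heavy, replace $M$ copies of $a$ by $M-1$ copies of $b$ and one copy of $L$. This map $N\mapsto N'$ is injective and preserves the sum. The multinomial formula gives

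$$\Pr(N)\frac{N_a}{p_a}=\Pr(N')\frac{N'_L}{p_L}\prod_{i=1}^{M-1}\frac{(N_b+i)/p_b}{(N_a-i)/p_a}\le e^{-t(M-1)}\Pr(N')\frac{N'_L}{p_L}.$$

Summing over histograms with sum $s$, and using $u(L)\le F(r)/\pi$, we obtain

$$u(a)\le e^tu(b)+H^3\Big(\frac{(1+e^t)M}K+e^{-t(M-1)}\Big)F(r).$$

Choose $H$ large and then $n$ large. The coefficient of $F(r)$ is then at most any prescribed $\kappa>0$, for all adjacent pairs. Chaining at most $m$ such inequalities gives

$$F(a)\le e^{\epsilon/2}\big(F(b)+m\kappa\max F\big)\qquad\text{for all }a,b\in\mathcal A.$$

For small $\kappa$, this implies $\max F\le e^\epsilon\min F$.

**(b)** If $(-1,1)$ contains no bin, then $\operatorname{Var}\mathcal M(0)\ge1$ and we are done. Otherwise, put

$$\delta_+=\max\{0,1-B_{m-1}\},\quad\delta_-=\max\{0,1+B_2\},\quad\delta=\delta_++\delta_-,\quad\kappa=\frac1{2(m-3)}.$$

The interval $(-1+\delta_-,1-\delta_+)$ contains at most $m-4$ bins. It therefore contains a bin-free interval $(x_0-g,x_0+g)$ with $g=\kappa(2-\delta)$. At input $x_0$, every output has squared error at least $g^2$.

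Suppose that $\delta_+>0$, and let $T=B_m-B_{m-1}\ge\delta_+$. Unbiasedness at $1$ gives $p_1(B_m)\ge\delta_+/T$. Also $B_m-x_0\ge T+g$. By (3), the bin $B_m$ adds at least

$$e^{-\epsilon}\frac{\delta_+}T(T^2+2gT)\ge e^{-\epsilon}(\delta_+^2+2g\delta_+)$$

to the variance at $x_0$, beyond $g^2$. The same argument applies to $B_1$ and $\delta_-$. Since $\kappa\le\min\{e^{-\epsilon},1/2\}$,

$$\operatorname{Var}\mathcal M(x_0)\ge g^2+e^{-\epsilon}(2g\delta+\delta^2/2)\ge(g+\kappa\delta)^2=\frac1{(m-3)^2}.$$

The limit follows by applying (a) to $m-2$ equally spaced bins on $[-1,1]$. ∎

### Proof of Lemma 1

Let user 1 change its input, and condition on $R_i=r_i$ for $i\ge2$. Fix an integer $s$ and $b\in\{0,\dots,w\}$. Put

$$T=\sum_{i\ge2}Y_i'+\sum_{i\ge1}Z_i.$$

For an event $E$ determined by the states of users $2,\dots,n$, define

$$u_E(y)=\Pr\{E,\ T=s-y\},\qquad F_E(a)=\Pr\Big\{E,\ \sum_iY_i=s\ \Big|\ R_1=a\Big\},$$

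$$\Phi_E=A\,F_E(b)+\theta\,[u_E(L)+u_E(-L)].$$

All three are nonnegative measures in $E$. We omit the subscript when $E$ is the whole space.

The sum $\sum_iZ_i$ is independent of the states, so (2) gives $u_E(a)\le Au_E(b)+\theta[u_E(L)+u_E(-L)]$. Moreover, $F_E(a)$ equals $(1-\eta)u_E(a)$ plus a nonnegative term that does not depend on $a$. Hence

$$F_E(a)\le\Phi_E\qquad\text{for all }a\in\{0,\dots,w\}.\tag{4}$$

In particular, $u(0)\le2\Phi$. We now bound $u(L_j)$. Let $N$ be the number of users $i\ge2$ in state $+j$.

**Few users on the rung.** For $i\ge2$, let $E_i$ be the event that user $i$ is in state $+j$ and $N\le M_j$. Given $R_1=r_i$, users 1 and $i$ are exchangeable. Consider the event that $\sum Y=s$, that user 1 is in state $+j$, and that at most $M_j$ users in total are in that state. Its probability is $\frac{\lambda_j}nu_{\{N<M_j\}}(L_j)$. Swapping users 1 and $i$ maps it into $E_i\cap\{\sum Y=s\}$. Thus, by (4),

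$$\frac{\lambda_j}n\,u_{\{N<M_j\}}(L_j)\le F_{E_i}(r_i)\le\Phi_{E_i}.$$

At most $M_j$ of the events $E_i$ occur at once. Summing over the $n-1$ values of $i$ gives

$$u_{\{N<M_j\}}(L_j)\le2M_j\Phi/\lambda_j.\tag{5}$$

**Many users on the rung.** Let $j<k$ and $M=M_j$. Condition on all the $Z_i$, on the set of users $i\ge2$ whose state is zero or $+j$, and on the states of the other users $i\ge2$. Let $K$ be the size of that set. Then $T=\text{const}+NL_j$, and $N$ has PMF $f(\nu)\propto\binom K\nu\lambda_j^\nu$.

Let $M\le\nu\le K$. If $K-\nu\ge\nu+1$, then $f(\nu)\le f(\nu+1)/\lambda_j$. Otherwise $K-\nu\le\nu$, and

$$\frac{f(\nu)}{f(\nu-M)}=\lambda_j^M\prod_{i=1}^M\frac{K-\nu+i}{\nu-M+i}\le\lambda_j^M\prod_{i=1}^M\frac{M+i}i\le(4\lambda_j)^M.$$

If $N=\nu$ corresponds to $T=s-L_j$, then $N=\nu+1$ corresponds to $T=s$, and $N=\nu-M$ corresponds to $T=s-L_{j+1}$. Averaging over the conditioning gives

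$$u_{\{N\ge M_j\}}(L_j)\le u(0)/\lambda_j+(4\lambda_j)^{M_j}u(L_{j+1}).\tag{6}$$

**Descending the ladder.** We claim that $u(L_j)\le8M_j\Phi/\lambda_j$ for all $j$. For $j=k$, this follows from (5), since $N<n=M_k$. For $j<k$, the bounds $M_{j+1}\le2^{M_j}$ and $\lambda_j\le1/128$ give

$$(4\lambda_j)^{M_j}\frac{M_{j+1}}{\lambda_{j+1}}\le\frac{2(M_j+1)^2}{16^{M_j}\lambda_j}\le\frac1{2\lambda_j}.$$

So (5), (6) and the claim for $j+1$ yield $u(L_j)\le(2M_j+2+4)\Phi/\lambda_j$, which proves the claim. The same argument bounds $u(-L_j)$.

**Conclusion.** Taking $j=1$ gives $\Phi\le AF(b)+\rho\Phi$. With (4), this shows that $F(a)\le e^{\epsilon_1}F(b)$ for all $a,b$, where $e^{\epsilon_1}=A/(1-\rho)$. If $\beta=1$, averaging over the rounded values finishes the proof.

If $w=1$, the conditional probability of $s$ under input $x$ is either identically zero or proportional to $1+\beta xy$, where

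$$y=\frac{F(1)-F(0)}{F(1)+F(0)},\qquad|y|\le\tanh(\epsilon_1/2).$$

The privacy loss is then at most $2\operatorname{artanh}(\beta|y|)\le\beta\epsilon_1$, by convexity of $\operatorname{artanh}$ on $[0,1)$. ∎

### Proof of Lemma 2

Let $y=z\pm d$. We may assume that $d\ge1$ and $g(y)>0$.

**Case $|y-\mu|\le\mu/2$.** All integers $i$ between $z$ and $z\pm D$ lie in $[3\mu/8,13\mu/8]$. Since $n\ge2\mu$, the second difference of $\ln g$ at such an $i$ is

$$-\ln\Big(1+\frac1i\Big)-\ln\Big(1+\frac1{n-i}\Big)\ge-\frac6\mu.$$

So $\ln g(i)+3i^2/\mu$ is convex on this range. It follows that

$$g(y)\le e^{3dD/\mu}\big(e^{td}g(z)\big)^{1-d/D}\big(e^{-t(D-d)}g(z\pm D)\big)^{d/D},$$

where the factors involving $t$ cancel. The weighted AM–GM inequality gives the result.

**Case $|y-\mu|>\mu/2$.** We have $\frac{g(i+1)}{g(i)}=\frac{(n-i)q}{(i+1)(1-q)}$. Hence each of the first $D$ unit steps from $y$ toward $\mu$ multiplies $g$ by at least $11/8>e^{0.3}$. If $z$ lies in that direction, then

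$$g(y)\le e^{-0.3d}g(z)\le e^{-2d/D}g(z)\le(1-d/D)\,g(z).$$

Otherwise $z\pm D$ lies in that direction, and

$$g(y)\le e^{-0.3(D-d)}g(z\pm D)\le e^{-D/10}e^{-t(D-d)}g(z\pm D).$$

Finally, $e^{-D/10}\le1/D\le d/D$ for $D\ge40$. ∎

### Proof of Theorem 2

Let $h=\ell_k(n)$, so that $M_1\le2^h$. The quantizer with the two bins $\pm\coth(\epsilon/2)$ is locally private and has error $O(n/\epsilon^2)$. This settles the case $n<10^4h$.

Otherwise, put $\epsilon_0=\max\{\epsilon,100\sqrt{h/n}\}\le1$, and choose

$$w=\min\Big\{m-4k-2,\ \Big\lfloor\frac{\epsilon_0}{100}\sqrt{\frac nh}\Big\rfloor\Big\},\qquad\beta=\frac\epsilon{\epsilon_0},\qquad L=w+\Big\lceil\frac{60wh}{\epsilon_0}\Big\rceil,\qquad\lambda=\frac1{128h}.$$

Then $w\ge1$, and the floor equals $1$ whenever $\beta<1$. Also $L\le62wh/\epsilon_0$.

Let $\mu=60wL/\epsilon_0$, so that $\mu\le3720w^2h/\epsilon_0^2\le n/2$. Take $Z\sim\mathrm{Bernoulli}(\mu/n)$. The possible values of $Y$ are $0,\dots,w+1$, together with $\pm L_j$ and $\pm L_j+1$. So there are at most $w+2+4k\le m$ bins.

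**Privacy.** For $a\ne b$, apply Lemma 2 at the point $z-b$, with $d=|a-b|$ and $t=\epsilon_0/(10w)$. If $a>b$, use the minus sign and $D=L-b$. If $a<b$, use the plus sign and $D=L+b$. In both cases $D-d\ge60wh/\epsilon_0$ and $D\le2L\le\mu/8$. So the lemma applies, and $3dD/\mu\le\epsilon_0/10$. This gives (2) with

$$A=e^{\epsilon_0/5},\qquad\theta=e^{0.1}\frac{\epsilon_0}{60h}e^{-6h}.$$

Then $\rho\le38(2e^{-6})^h\epsilon_0\le\epsilon_0/5$, so $A/(1-\rho)\le e^{\epsilon_0}$. By Lemma 1, the quantizer is $(n,\epsilon)$-private.

**Error.** Each of $w^2$, $\lambda L^2$ and $n\operatorname{Var}Z$ is $O(w^2h/\epsilon_0^2)$. By (1),

$$V(\mathcal M)\le\big(1+O(1/n)\big)\frac n{\beta^2w^2}+O(h/\epsilon^2).$$

If $w$ equals the floor, the first term is also $O(h/\epsilon^2)$. Otherwise $\beta=1$ and $w=m-4k-2$, and the first term is $n/w^2+O(1)$. ∎

### Proof of Theorem 3

Let $\mathcal M$ be $(n,\epsilon)$-private, and write $V=V(\mathcal M)$. At most $m-2$ bins lie in $(-1,1)$, so some input is at distance at least $1/(m-1)$ from every bin. This proves the first bound.

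For the second, let $P,Q$ be the laws of $S$ on two datasets that differ in one input, equal to $1$ and $-1$ respectively. By Cauchy–Schwarz,

$$2=\mathbb E_Q\big[(dP/dQ-1)(S-\mathbb E_QS)\big]\le(e^\epsilon-1)\sqrt V\le2\epsilon\sqrt V.$$

So $\epsilon^2V\ge1$. Put $K=\max\{2,\epsilon^2V\}$.

Replacing $\mathcal M(x)$ by $-\mathcal M(-x)$ if necessary, assume that at most $J=\lfloor m/2\rfloor$ bins are positive. Let $X_i=\epsilon(\mathcal M(x_i)+1)$ and $X=\sum_iX_i$. At most $J$ possible values of $X_i$ exceed $1$. Unless stated otherwise, all inputs are $-1$. Then $\mathbb EX_i=0$ and $\mathbb EX_i^2\le K/n$.

**Privacy forces a tail.** Let $K\le s\le\epsilon n$, and change $\lceil s/\epsilon\rceil$ inputs to $1$. On the new dataset, $X$ has mean at least $2s$ and variance at most $K$. So $X\ge s$ with probability at least $1/2$. By group privacy, on the original dataset,

$$\Pr\{X\ge s\}\ge\tfrac12e^{-s-1}\ge\tfrac16e^{-s}.\tag{7}$$

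**The tail forces a bin.** Let $R\ge K$ be such that $s=e^{3R}\le\epsilon n$. Put $X_i'=X_i\mathbf 1\{X_i\le R\}$. We have $\mathbb EX_i'\le0$, and $e^{2y}\le1+2y+2y^2e^{2R}$ for $y\le R$. Since $R\ge K\ge2$, the Chernoff bound gives

$$\Pr\Big\{\sum_iX_i'\ge s\Big\}\le\exp(-2s+2Ke^{2R})\le\tfrac1{12}e^{-s}.$$

By (7), some $X_i$ exceeds $R$ with probability at least $e^{-s}/12$. Let $R'$ be the smallest possible value of $X_i$ above $R$. By Chebyshev's inequality and a union bound, that probability is at most $K/R'^2$. Hence $R'\le\sqrt{12K}\,e^{s/2}\le e^s$. So $X_i$ has a possible value in $(R,\exp(e^{3R})]$.

**Counting.** Let $R_0=K$ and $R_{i+1}=\exp(e^{3R_i})$. If $e^{3R_J}\le\epsilon n$, then each of the $J+1$ disjoint intervals $(R_i,R_{i+1}]$, $0\le i\le J$, contains a possible value. This is a contradiction, so

$$\epsilon n<e^{3R_J}\le2^{6R_J}.$$

Also $6R_{i+1}\le2^{2^{6R_i}}$. Thus $\epsilon n$ is at most the result of applying $y\mapsto2^y$ to $\lceil6K\rceil$ a total of $2J+1\le m+1$ times. It follows that $\ell_{m+1}(\epsilon n)\le\lceil6K\rceil\le13\epsilon^2V$. ∎

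### Proof of Corollary 1

For $m<8$, the upper bound is attained by the two-bin quantizer. For $m\ge8$, apply Theorem 2 with $k=\lfloor m/8\rfloor$, noting that $m-4k-2\ge m/4$. This argument works for every $\epsilon\le1$. The lower bound follows from Theorem 3, because $\ell(\epsilon n)\ge\ell_2(n)$.

Taking $m=8\log^*n+\lceil\epsilon\sqrt n\rceil$ gives error $O(1/\epsilon^2)$. Conversely, error at most $K/\epsilon^2$ forces $m\ge\epsilon\sqrt{n/K}$ and $\ell_{m+2}(n)\le13K$. The latter implies $m\ge\log^*n-O(1)$. ∎

### Proof of Theorem 4

Part (a) follows from Theorem 2 with $k=\log^*n$, together with Theorem 3. We prove (b).

**Construction.** Fix a small $\delta>0$, and put

$$\epsilon_0=\max\{\epsilon,\sqrt{\delta/n}\},\quad w=\lfloor\epsilon_0\sqrt{n/\delta}\rfloor,\quad\beta=\frac\epsilon{\epsilon_0},\quad\sigma=\frac w{\epsilon_0},\quad D=\lceil\delta^2\sigma\rceil,\quad\alpha=e^{-D/\sigma}.$$

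Then $\delta\sigma^2\le n\le4\delta\sigma^2$, $\epsilon_0\to0$ and $w=o(D)$. Also $w=1$ if $\beta<1$.

Choose an integer $J=J(\delta)\ge6$ with $48\delta^{-2}J^3e^{-\delta^2J}\le\delta$. Set $L'=(J+1)D$, $L=L'+w$, $\lambda=J^{-3}$ and $k=1+\log^*n$. Then $M_1=1$.

Let $\tilde U$ be the Pólya variable with generating function $\big(\frac{1-\alpha}{1-\alpha z}\big)^{1/n}$. Let $U,U'$ be copies of $\tilde U$ conditioned to be at most $J$. With independent summands, take

$$Z=\mathrm{Bernoulli}(1/2)+D(U-U').$$

The number of bins is at most $2(2J+1)(w+1+2k)=O_\delta(\epsilon\sqrt n+\log^*n)$, which is eventually at most $m$.

**Privacy.** A sum of $n$ copies of $\tilde U$ is geometric with ratio $\alpha$. Given that it equals $j$, the summands are distributed as the color counts after $j$ draws from a Pólya urn with $n$ colors, each of initial weight $1/n$. Hence the PMF of $\sum_iU_i$ is $\varphi(j)\propto\alpha^jc_j$, where $c_j$ is the probability that no count exceeds $J$ after $j$ draws.

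The sequence $c_j$ is nonincreasing and equals $1$ for $j\le J$. Treating $j<J$ and $j\ge J$ separately, we get

$$\varphi(j)\le\alpha^{-1}\varphi(j+1)+\alpha^J\varphi(j-J)\qquad\text{for all }j\in\mathbb Z.\tag{8}$$

Both (8) and Lemma 2 are preserved under convolution. Fix $z$ and $a\ne b$. Write $\gamma(y)=G(z-y)$, $d=|a-b|$ and $\tau=\operatorname{sign}(a-b)$. For large $n$,

$$\begin{aligned}
\gamma(a)&\le e^{12\delta\epsilon_0}\big[(1-d/D)\gamma(b)+(d/D)\gamma(b+\tau D)\big],\\
\gamma(b+\tau D)&\le\alpha^{-1}\gamma(b)+\alpha^J\gamma(b+\tau L'),\\
\gamma(b+\tau L')&\le2\gamma(\tau L)+o(1)\gamma(b).
\end{aligned}$$

The first line is Lemma 2 with $t=0$ and $\mu=n/2$, using $6wD/n\le12\delta\epsilon_0$. The second is (8), applied to $U$ or $U'$ according to the sign $\tau$. The third is again Lemma 2 with $t=0$. Indeed, $b+\tau L'$ lies between $\tau L$ and $b$, within $2w$ of $\tau L$, and we have $L=O_\delta(\sqrt n)$, $wL/n\to0$ and $w/L\to0$.

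Now $d/D\le\epsilon_0/\delta^2$ and $(d/D)(\alpha^{-1}-1)\le(1+2\delta^2)\epsilon_0$. Combining the three lines gives (2) with

$$A=e^{(1+O(\delta))\epsilon_0},\qquad\theta=3\epsilon_0\delta^{-2}e^{-\delta^2J}.$$

By the choice of $J$, we have $\rho\le\delta\epsilon_0$. Lemma 1 then gives privacy loss at most $(1+C\delta)\epsilon$.

**Error.** Conditioning on $\tilde U\le J$ does not increase the second moment. So

$$n\operatorname{Var}U\le n\,\mathbb E\tilde U^2\le\Big(1+\frac1n\Big)\frac\alpha{(1-\alpha)^2}\le\Big(1+\frac1n\Big)\frac{\sigma^2}{D^2}.$$

Thus $4n\operatorname{Var}Z\le n+8(1+1/n)\sigma^2$. For large $n$, each of $n$, $w^2$ and $\lambda L^2$ is $O(\delta\sigma^2)$. Since $\sigma/(\beta w)=1/\epsilon$, inequality (1) gives $V(\mathcal M)\le(8+O(\delta))/\epsilon^2$. Running the construction with $\epsilon/(1+C\delta)$, and then letting $\delta\to0$, proves the upper bound.

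**Lower bound.** This bound holds even for a trusted curator and is essentially known (cf. Ghosh et al. [2009]). We include a short proof. We may assume that $V=V(\mathcal M)=O(1/\epsilon^2)$.

On the dataset with $t$ inputs equal to $1$ and the rest equal to $-1$, the statistic $\hat t=(S+n)/2$ estimates $t$ with mean squared error at most $V/4$. Let $f_y(t)=\Pr_t\{\hat t=y\}$ and $T=\lceil\sqrt{n/\epsilon}\rceil$. Then $\epsilon T\to\infty$ and $T=o(n)$.

Fix $y\in I=[T+1,n-T-1]$. By privacy, $e^{\epsilon j}f_y(\lceil y\rceil+j)$ is nondecreasing in $j$. By Chebyshev's association inequality, the mean of $j^2$ under the weights $f_y(\lceil y\rceil+j)$, $0\le j\le n-\lceil y\rceil$, is therefore at least

$$\frac{\sum_{j=0}^Tj^2e^{-\epsilon j}}{\sum_{j=0}^Te^{-\epsilon j}}=\frac{2-o(1)}{\epsilon^2}.$$

The same holds for the weights $f_y(\lceil y\rceil-1-j)$. Hence $\sum_tf_y(t)(t-y)^2\ge(2-o(1))\epsilon^{-2}\sum_tf_y(t)$. Summing over $y\in I$ gives

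$$(n+1)\frac V4\ge\frac{2-o(1)}{\epsilon^2}\sum_{t=0}^n\Pr\nolimits_t\{\hat t\in I\}.$$

For $2T+1\le t\le n-2T-1$, Chebyshev's inequality gives $\Pr_t\{\hat t\in I\}\ge1-V/(4T^2)=1-o(1)$. So the last sum is $(1-o(1))n$, and $V\ge(8-o(1))/\epsilon^2$. ∎
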